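# Non-Asymptotic Analysis of Stochastic Approximation for Streaming Data with Changing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a strongly convex objective from a stream of mini-batches whose gradient noise has an unknown covariance that may change at every batch. Known bounds for averaged stochastic gradients involve a single covariance, and their leading term can exceed the Cramér–Rao bound of such a stream by an arbitrarily large factor. We construct a reweighted average that attains this bound, with constant one and a non-asymptotic remainder, whenever the mean batch size tends to infinity. Only four moments are required. For Gaussian noise in dimension $d$, we also determine the minimax cost of not knowing the covariances: it is exactly $d+1$ observations per batch. This gives a second-order term for growing batches, and the factor $n/(n-d-1)$ for batches of constant size $n\ge d+2$.

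*Keywords:* stochastic approximation, streaming data, Polyak–Ruppert averaging, heteroscedasticity, Cramér–Rao bound

## 1. Introduction

The batches of a data stream often differ in quality, because they come from different sensors, sites or periods. They share a parameter of interest, but not a noise level. Stochastic gradient methods (Robbins and Monro, 1951) and their averages (Ruppert, 1988; Polyak and Juditsky, 1992) process such streams sequentially but make no use of these differences.

Extending Bach and Moulines (2011), Godichon-Baggioni, Werge and Wintenberger (2021) analyzed the averaged stochastic streaming gradient (ASSG) $\bar\theta_t$ for batches of size $n_t$. With $N_t=n_1+\dots+n_t$, their Theorem 2 and its corollaries give, for the best tuning,

$$
\big(\mathbb E\|\bar\theta_t-\theta^*\|^2\big)^{1/2}\le(\Lambda/N_t)^{1/2}+O(N_t^{-2/3}),\qquad \Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1}).\tag{1}
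$$

Here $H$ is the Hessian at the minimizer $\theta^*$, and $\Sigma$ dominates the noise covariance $\Sigma_s$ of every batch. For identically distributed data, other work sharpens the remainder (Gadat and Panloup, 2023; Li et al., 2022; Sheshukova et al., 2024) or lowers the sample size at which the order $\Lambda/N_t$ is reached (Jiang and Pananjady, 2026). All these results aim at the leading term of the empirical risk minimizer, which is optimal for such data (Duchi and Ruan, 2021).

This paper improves the leading term itself. When the covariances vary, the relevant quantities are

$$
\mathrm{CR}_t=\operatorname{Tr}\Big[H^{-1}\Big(\sum_{s\le t}n_s\Sigma_s^{-1}\Big)^{-1}H^{-1}\Big],\qquad
\mathrm{CR}_t^+=\operatorname{Tr}\Big[H^{-1}\Big(\sum_{s\le t}(n_s-d-1)\Sigma_s^{-1}\Big)^{-1}H^{-1}\Big].
$$

The first is the Cramér–Rao bound for Gaussian noise with known covariances. It involves their harmonic mean, so $\mathrm{CR}_t\le\Lambda/N_t$, with strict inequality unless every $\Sigma_s$ equals $\Sigma$. The second, defined when all $n_s\ge d+2$, removes $d+1$ observations from each batch.

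Section 2 bounds the iterates. Section 3 shows that a reweighted average has risk $\mathrm{CR}_t(1+O(t/N_t))$ up to a remainder, without knowledge of the $\Sigma_s$ and without any regularity in $s$. For Gaussian noise it attains $\mathrm{CR}_t^+$. Section 4 proves matching lower bounds for all estimators.

**Earlier work.** Estimating a common scalar mean from Gaussian groups with unknown variances is a problem of Bartlett (1936) and Neyman and Scott (1948). In that case the weights $n_s-2$ and the factor $n/(n-2)$ are classical, and (7) below is a regularized matrix version of their estimating function. Treating the nuisance parameters as random follows Lindsay (1983) and Bickel and Klaassen (1986).

Weights estimated from replicates were studied by Carroll and Cline (1988), and leave-one-out variance weights appear in Robinson (1987). Newton corrections of stochastic gradients are also well established; see Boyer and Godichon-Baggioni (2020) and Brouste and Esstafa (2023). Song et al. (2015) and Zhang et al. (2022) adapt scalar learning rates to heterogeneous noise, without an exact efficiency constant. To my knowledge, the streaming bounds below and the minimax constant $d+1$, for constant and for varying batches, are new.

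### 1.1. Strongly Convex Objectives

The objective $L:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has a $C_\delta$-Lipschitz Hessian. Its minimizer is $\theta^*$, and $H=\nabla^2L(\theta^*)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

### 1.2. Problem Formulation

At time $t$ we receive differentiable random losses $l_{t,1},\dots,l_{t,n_t}$, where $n_t$ is deterministic. Put $\lambda_t=\log(e+N_t)$. From a deterministic $\theta_0$, we run the stochastic streaming gradient

$$
\theta_t=\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i=1}^{n_t}g_{t,i},\qquad g_{t,i}=\nabla l_{t,i}(\theta_{t-1}),\qquad\gamma_t=\frac{n_t\lambda_t}{N_t}.
$$

The Hessian is estimated by finite differences. Let $u_1,u_2,\dots$ be the canonical basis, repeated periodically. For observation number $j=N_{s-1}+i$, set

$$
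D_j=N_s\big[\nabla l_{s,i}(\theta_{s-1}+u_j/N_s)-g_{s,i}\big].
$$

Let $H_0=I$, and let $H_t$ be the Frobenius projection of $(d/N_t)\sum_{j\le N_t}D_ju_j^\top$ onto the symmetric matrices of Frobenius norm at most $\lambda_t$.

The gradients of batch $s$ are summarized by a weighted sum $\psi_s\in\mathbb R^d$ and a symmetric weight matrix $B_s$, both specified in Section 3. We maintain

$$
P_t=\sum_{s\le t}H_{s-1}B_sH_{s-1},\qquad b_t=\sum_{s\le t}H_{s-1}\big(B_sH_{s-1}\theta_{s-1}-\psi_s\big).
$$

Let $\tilde P_t$ be $P_t$ with all eigenvalues below $N_t/\lambda_t$ raised to that level. The *reweighted average* is

$$
\hat\theta_t=\theta_t+\tilde P_t^{-1}(b_t-P_t\theta_t),\qquad\hat\delta_t=\mathbb E\|\hat\theta_t-\theta^*\|^2.\tag{2}
$$

When no eigenvalue is raised, $\hat\theta_t=P_t^{-1}b_t$ is a matrix-weighted average of the iterates with a Newton correction. It uses none of the constants of the problem.

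## 2. Stochastic Streaming Gradient

Write $\xi_{t,i}=\nabla l_{t,i}(\theta^*)$ for the scores.

**Assumption A1.** The losses are independent, and $\mathbb E\nabla l_{t,i}(\theta)=\nabla L(\theta)$ for all $\theta$.

**Assumption A2.** For all $\theta,\theta'$, $\|\nabla l_{t,i}(\theta)-\nabla l_{t,i}(\theta')\|_4\le C_l\|\theta-\theta'\|$ and $\|\xi_{t,i}\|_4\le\tau$.

**Assumption A3.** The matrices $\Sigma_t=n_t^{-1}\sum_i\mathbb E[\xi_{t,i}\xi_{t,i}^\top]$ satisfy $\Sigma_t\succeq\nu I$ for some $\nu>0$.

**Assumption A4.** For some $C_n$ and all $t$, $n_t^2\le C_nN_t$.

Assumption A2 is the moment condition behind (1). Independence is assumed in the revised version of Godichon-Baggioni et al. (2021), while the first version allows martingale differences. Assumption A4 covers all their schedules $n_t=\lceil C_\rho t^\rho\rceil$, $|\rho|<1$. Assumption A3 is additional. The losses need not be identically distributed, even within a batch.

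In the upper bounds, $C$ depends only on $d,\mu,C_\delta,C_l,\tau,\nu,C_n$ and a bound on $\|\theta_0-\theta^*\|$, and $c$ is an absolute constant. Both may change from line to line. At time $t$, the notation $x\lesssim y$ means $x\le C\lambda_t^cy$.

**Lemma 1.** *Under A1, A2 and A4, for all $t\ge1$,*

$$
\|\theta_t-\theta^*\|_4+\|H_t-H\|_4\lesssim N_t^{-1/2}.
$$

*The same bound holds for $\theta_{t-1}$ and $H_{t-1}$.*

## 3. Reweighted Averaged Stochastic Streaming Gradient

Each gradient is weighted by a regularized inverse of the second moment of the *other* gradients in its batch. Leaving it out prevents a bias when the noise is skewed. For a batch of size $n$, let $m=\lceil\log(e+n)\rceil$. Dropping the time index, set

$$
F(A)=m\sum_{j=1}^m(I+mA)^{-j},\quad W_i=F\Big(\frac1n\sum_{j\ne i}g_jg_j^\top\Big),\quad\psi=\sum_iW_ig_i,\quad B=\sum_iW_i.\tag{3}
$$

The map $F$ is the iterated Tikhonov approximation of $A^{-1}$.

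**Theorem 1.** *Under A1–A4, the estimate (2) with the weights (3) satisfies, for all $t\ge1$,*

$$
\hat\delta_t^{1/2}\le\Big(\mathrm{CR}_t+\frac{Ct}{N_t^2}\Big)^{1/2}+\frac{C\lambda_t^c}{N_t}.\tag{4}
$$

*If moreover $\xi_{s,i}\sim\mathcal N(0,\Sigma_s)$ and $n_s\ge d+2$ for all $s,i$, then*

$$
\hat\delta_t^{1/2}\le\Big(\mathrm{CR}_t^++\frac C{N_t^2}\sum_{s\le t}n_s^{-1/3}\Big)^{1/2}+\frac{C\lambda_t^c}{N_t}.\tag{5}
$$

Since $\mathrm{CR}_t\asymp1/N_t$, inequality (4) gives $\hat\delta_t\le(1+o(1))\mathrm{CR}_t$ whenever $N_t/t\to\infty$. Small batches can be merged, so that nothing is lost relative to (1) for any schedule.

**Corollary 1** (merged streaming-batches)**.** *Assume A1–A4 and $\Sigma_s\preceq\Sigma$ for all $s$. Merge consecutive batches into groups, closing a group at the first time $s$ at which its size is at least $N_s^{1/2}$. The estimate (2)–(3), computed from the closed groups, satisfies*

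$$
\hat\delta_t^{1/2}\le(\Lambda/N_t)^{1/2}+C\lambda_t^c/N_t.\tag{6}
$$

Merging averages out the differences between neighboring batches. For symmetric noise, these differences can be exploited even at a constant batch size $n\ge d+2$. With $k=n-d-1$, $S=\sum_ig_ig_i^\top$ and $Q=(S+I/\lambda_t)^{-1}$, set

$$
\psi=kQ\sum_ig_i,\qquad B=k\big[(n-\operatorname{Tr}(QS))Q-QSQ\big].\tag{7}
$$

**Theorem 2.** *Assume A1–A3 and $n_t=n\ge d+2$, so that A4 holds with $C_n=n$. Suppose that $\nabla l_{t,i}(\theta)-\nabla L(\theta)$ has a symmetric law for every $\theta$. Then the estimate (2) with the weights (7) satisfies, for all $t\ge1$,*

$$
\hat\delta_t\le\Big(\frac n{n-d-1}\Big)^2\mathrm{CR}_t\,(1+C\lambda_t^{-1}).
$$

*If moreover $\xi_{s,i}\sim\mathcal N(0,\Sigma_s)$, then*

$$
\hat\delta_t\le\frac n{n-d-1}\,\mathrm{CR}_t\,(1+C\lambda_t^{-1/3})=\mathrm{CR}_t^+(1+C\lambda_t^{-1/3}).
$$

## 4. Lower Bounds and an Example

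Fix a known matrix $H\succ0$ and consider

$$
l_{s,i}(\theta)=\tfrac12\langle\theta,H\theta\rangle-\langle Y_{s,i},\theta\rangle,\qquad Y_{s,i}\sim\mathcal N(H\theta^*,\Sigma_s)\text{ independent}.\tag{8}
$$

For $0<\nu<1$, define

$$
\mathcal R_t(\nu)=\inf_{\tilde\theta}\ \sup_{\|\theta^*\|\le1,\ \nu I\preceq\Sigma_s\preceq I}\ \frac{\mathbb E\|\tilde\theta-\theta^*\|^2}{\mathrm{CR}_t^+}.
$$

The infimum runs over all functions of the first $t$ batches, with no restriction on memory or computation.

**Theorem 3.** *Let $n_s\ge d+2$ for all $s$.*

*(i) For every $\nu\in(0,1)$, there is $C'=C'(\nu,H,d)$ such that*

$$
\mathcal R_t(\nu)\ge1-C'\Big(\frac1{N_t}\sum_{s\le t}\frac1{n_s}+\frac1{N_t^2}\sum_{s\le t}n_s^2\Big).
$$

*(ii) For every $\varepsilon>0$, there are $\nu$ and $C'$, depending only on $\varepsilon,H,d$, such that*

$$
\mathcal R_t(\nu)\ge1-\varepsilon-\frac{C'}{N_t^2}\sum_{s\le t}n_s^2.
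$$

*Both statements remain true if $\mathrm{CR}_t^+$ is replaced by $\frac{N_t}{N_t-(d+1)t}\mathrm{CR}_t$ in the definition of $\mathcal R_t$.*

The constants in Theorems 1 and 2 are uniform over this model, so the upper and lower bounds can be compared.

**Corollary 2** (constant streaming-batches)**.** *If $n_t=n\ge d+2$, then $\limsup_t\mathcal R_t(\nu)\le1$ for every $\nu$, and $\liminf_t\mathcal R_t(\nu)\to1$ as $\nu\to0$. Thus $n/(n-d-1)$ is the smallest factor in front of $\mathrm{CR}_t$ that can be guaranteed for all $\nu$.*

**Corollary 3** (varying streaming-batches)**.** *Let $n_t\ge d+2$ satisfy A4. The bound $(1+o(1))\mathrm{CR}_t$ is attainable uniformly over the model, for every $\nu$, if and only if $N_t/t\to\infty$. If $n_t\asymp t^\rho$ with $0<\rho<1$, then for every $\nu$,*

$$
\mathcal R_t(\nu)=1+o(t/N_t).
$$

Replacing $d+1$ by a smaller number lowers $\mathrm{CR}_t^+$ by a relative amount of order $t/N_t$. Corollary 3 therefore identifies the second-order constant.

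**Example.** In (8), take $d=2$ and $H=I$, and let $\Sigma_s$ alternate between $\operatorname{diag}(1,\nu)$ and $\operatorname{diag}(\nu,1)$. All batches have the same trace, so deterministic scalar weights summing to one cannot improve on the sample mean. The table gives the limit of $N_t$ times the risk, or times its bound.

| Estimate | Limit | $\nu=0.01$ |
|---|---|---|
| ASSG, bound (1) with the best $\Sigma$ | $2$ | $2$ |
| Empirical risk minimizer, exact risk | $1+\nu$ | $1.01$ |
| Theorem 2, $n=8$ | $\frac85\cdot\frac{4\nu}{1+\nu}$ | $0.063$ |
| Theorem 1, $n_t=\lceil C_\rho t^\rho\rceil$, $0<\rho<1$ | $\frac{4\nu}{1+\nu}$ | $0.040$ |

## 5. Conclusion

The covariance bound in the leading term of ASSG can be replaced by the harmonic mean of the batch covariances. For Gaussian noise, learning these covariances costs $d+1$ observations per batch.

The gain has a computational price. The estimate (2) uses two gradients per observation, matrix inversions, and $O(d^2)$ memory between batches, whereas ASSG uses one gradient and $O(d)$ memory. The dependence of $C$ on $d$ and $\nu$ is not tracked. The exact minimax cost is not determined here for non-Gaussian noise or for $n\le d+1$.

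## 6. Proofs

Write $e_t=\theta_t-\theta^*$ and $\Omega_s=\Sigma_s^{-1}$, and let $\mathbb E_s$ be the expectation given the batches before $s$. The assumptions give

$$
\mu I\preceq H\preceq C_lI,\qquad\tau^{-2}I\preceq\Omega_s\preceq\nu^{-1}I,\qquad N_s\le C(1+N_{s-1}).
$$

We also use

$$
\sum_{s\le t}\frac{n_s}{N_s}\le1+\log N_t,\qquad\sum_{s\le t}\frac{n_s}{\sqrt{N_s}}\le2\sqrt{N_t},\qquad\sum_{s\le t}n_s^3\le C_nN_t^2.
$$

For martingale differences, the Burkholder–Rosenthal inequality (Burkholder, 1973) states that

$$
\mathbb E\Big\|\sum_sX_s\Big\|^4\le C\,\mathbb E\Big(\sum_s\mathbb E_s\|X_s\|^2\Big)^2+C\sum_s\mathbb E\|X_s\|^4.\tag{9}
$$

### 6.1. Proofs for Section 2

*Proof of Lemma 1.* The first step follows the fourth-moment recursion of Godichon-Baggioni et al. (2021). Let $\bar g$ be the mean gradient of batch $t$. By A2 and (9), $\mathbb E_t\|\bar g\|^4\le C(\|e_{t-1}\|^4+n_t^{-2})$. Also,

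$$
\|e-\gamma\bar g\|^4\le\|e\|^4-4\gamma\|e\|^2\langle e,\bar g\rangle+8\gamma^2\|e\|^2\|\bar g\|^2+3\gamma^4\|\bar g\|^4.
$$

Put $\Delta_t=\mathbb E\|e_t\|^4$ and $h_t=\gamma_t/n_t=\lambda_t/N_t$. By A4, $\gamma_t\le C\lambda_t/\sqrt{N_t}$. Strong convexity and Young's inequality give

$$
\Delta_t\le(1-2\mu\gamma_t+C\gamma_t^2)\Delta_{t-1}+C\gamma_th_t^2.
$$

Once $N_t$ exceeds a constant, the first factor is at most $1-\mu\gamma_t$. Since $\lambda_t\to\infty$, we then also have $h_{t-1}^2/h_t^2\le(N_t/N_{t-1})^2\le1+\mu\gamma_t/2$. Hence

$$
\Delta_t/h_t^2\le(1-\mu\gamma_t/2)\Delta_{t-1}/h_{t-1}^2+C\gamma_t,
$$

and $\Delta_t\le Ch_t^2$ for all $t$.

For observation $j$ of batch $s$, we have $\|D_j\|_4\le C_l$ and $\|\mathbb E_sD_j-Hu_j\|\le C_\delta(\|e_{s-1}\|+1/N_s)$. The variables $D_j-\mathbb E_sD_j$ are martingale differences in $j$, and $(d/N_t)\sum_ju_ju_j^\top=I+O(1/N_t)$. By (9), the unprojected estimate is at $L^4$ distance $\lesssim N_t^{-1/2}$ from $H$. The projection does not increase the Frobenius distance once $\lambda_t\ge\|H\|_F$, and earlier times are absorbed in $C$. The last claim follows from $N_t\le C(1+N_{t-1})$. □

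### 6.2. Proofs for Section 3

A superscript $\circ$ means that the gradients $g_{s,i}$ are replaced by the scores $\xi_{s,i}$. The resulting quantities are independent of earlier batches. Put

$$
\bar B_s=\mathbb EB_s^\circ,\qquad r_s=\psi_s-B_s\nabla L(\theta_{s-1})-\psi_s^\circ.
$$

**Proposition 1.** *Assume A1–A4. Suppose that for every $s$, with $n=n_s$ and $e=e_{s-1}$:*

*(a) $\|B_s\|+\|B_s^\circ\|\lesssim n$, $\ \bar B_s\succeq nI/C$, $\ \mathbb E\|B_s^\circ-\bar B_s\|^2\lesssim n$, and $\mathbb E_s\|B_s-B_s^\circ\|^2\lesssim n^2\|e\|^2$;*

*(b) $\mathbb E\psi_s^\circ=0$, $\ \mathbb E\|\psi_s^\circ\|^2\lesssim n$, and $\mathbb E\|\psi_s^\circ\|^4\lesssim n^3$;*

*(c) $\|\mathbb E_sr_s\|\lesssim n\|e\|^2$ and $\mathbb E_s\|r_s\|^2\lesssim n(\|e\|^2+\|e\|^4)$.*

*Then, with $\mathcal B=\sum_{s\le t}\bar B_s$ and $\mathcal V=\sum_{s\le t}\operatorname{Cov}\psi_s^\circ$,*

$$
\hat\delta_t^{1/2}\le\operatorname{Tr}\big(H^{-1}\mathcal B^{-1}\mathcal V\mathcal B^{-1}H^{-1}\big)^{1/2}+C\lambda_t^c/N_t.
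$$

*Proof.* Put $\bar P=H\mathcal BH$ and $M=\sum_{s\le t}\psi_s^\circ$. By (b) and (9), $\|M\|_4\lesssim\sqrt{N_t}$. We first show that

$$
\|P_t-\bar P\|_4\lesssim\sqrt{N_t}.\tag{10}
$$

By Lemma 1, replacing each $H_{s-1}$ by $H$ in $P_t$ costs $\lesssim\sum n_sN_s^{-1/2}$ in $L^4$. The independent centered terms $B_s^\circ-\bar B_s$ have second moments $\lesssim n_s$ and fourth moments $\lesssim n_s^3$, so (9) bounds their sum.

It remains to treat $X_s=B_s-B_s^\circ$. By (a), Lemma 1 and A4,

$$
\|\mathbb E_sX_s\|_4\lesssim\frac{n_s}{\sqrt{N_s}},\qquad\big\|\mathbb E_s\|X_s\|^2\big\|_2\lesssim\frac{n_s^2}{N_s}\lesssim1,\qquad\mathbb E\|X_s\|^4\lesssim\frac{n_s^4}{N_s}\lesssim n_s^2.
$$

Minkowski's inequality for the conditional means and (9) for the centered parts prove (10).

Next, $b_t-P_t\theta^*=-HM+R$, where

$$
R=\sum_sH_{s-1}B_s\big(H_{s-1}e_{s-1}-\nabla L(\theta_{s-1})\big)-\sum_sH_{s-1}r_s-\sum_s(H_{s-1}-H)\psi_s^\circ.
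$$

Lemma 1 and the Lipschitz Hessian give $\|H_{s-1}e_{s-1}-\nabla L(\theta_{s-1})\|_2\lesssim1/N_s$. Thus the first sum, and the sum of the conditional means in the second, have $L^2$ norm $\lesssim\sum n_s/N_s$. The remaining terms are martingale differences with second moments $\lesssim n_s/N_s$. Hence $\|R\|_2\lesssim1$.

Finally,

$$
\hat\theta_t-\theta^*+H^{-1}\mathcal B^{-1}M=\tilde P_t^{-1}\big[(\tilde P_t-P_t)e_t+R+(\tilde P_t-\bar P)\bar P^{-1}HM\big].\tag{11}
$$

The matrix $\tilde P_t$ is the Frobenius projection of $P_t$ onto $\{A\succeq(N_t/\lambda_t)I\}$. Since $\bar P\succeq N_tI/C$, this set contains $\bar P$ once $N_t$ exceeds a constant, and then $\|\tilde P_t-P_t\|_F\le\|P_t-\bar P\|_F$. At earlier times $\|\tilde P_t-P_t\|\le C$.

By (10) and Hölder's inequality, the bracket in (11) has $L^2$ norm $\lesssim1$. Since $\|\tilde P_t^{-1}\|\le\lambda_t/N_t$ and $\operatorname{Cov}M=\mathcal V$, the result follows. □

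*Proof of Theorem 1.* Fix a batch and drop its index. Let $A_i=n^{-1}\sum_{q\ne i}g_qg_q^\top$. Let $A_{ij}$ be the same sum with $j$ also omitted, and put $W_{ij}=F(A_{ij})$ and $\bar W_i=\mathbb EW_i^\circ$. All bounds on $F$ come from Proposition A.1.

**Weights computed from the scores.** We claim that

$$
\mathbb P\big(A\not\succeq\tfrac\nu2I\big)\le Ce^{-n/C}\qquad\text{for }A=A_i^\circ\text{ or }A=A_{ij}^\circ.\tag{12}
$$

Discarding the scores with $\|\xi_q\|^2>4\tau^4/\nu$ decreases $A$ and lowers its mean by at most $\nu I/4$. The omitted indices lower the mean by at most $2\tau^2I/n$. For $n\ge16\tau^2/\nu$, Hoeffding's inequality applied to each entry gives (12). Smaller $n$ are absorbed in $C$.

Now $A_i^\circ=A_{ij}^\circ+\xi_j\xi_j^\top/n$. The derivative of $F$ on the segment between these two matrices is bounded by $C$ if $A_{ij}^\circ\succeq\nu I/2$, and by $2m^6$ always. As $\xi_j$ is independent of $A_{ij}^\circ$, inequality (12) gives the first bound in

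$$
\|W_i^\circ-W_{ij}^\circ\|_2\le C/n,\qquad\mathbb E\|W_i^\circ-\bar W_i\|^2\le C/n,\qquad\|\bar W_i-\Omega\|\le C/n.\tag{13}
$$

The second bound follows from the Efron–Stein inequality, $\mathbb E\|W_i^\circ-\bar W_i\|_F^2\le\sum_{j\ne i}\mathbb E\|W_i^\circ-W_{ij}^\circ\|_F^2$.

For the third, expand $F$ at the batch covariance $\Sigma$, with increment $T=A_i^\circ-\Sigma$. We have $\|\mathbb ET\|+\mathbb E\|T\|^2\le C/n$. The first-order Taylor remainder is at most $C\|T\|^2$ when $A_i^\circ\succeq\nu I/2$, and at most $Cm^6\|T\|$ otherwise. By (12) and Cauchy–Schwarz, its mean is $O(1/n)$. Since $F(\Sigma)=\Omega+O(1/n)$, this proves (13).

Write

$$
\psi^\circ=\sum_i\bar W_i\xi_i+U,\qquad U=\sum_i(W_i^\circ-\bar W_i)\xi_i.
$$

Both terms are centered. They are uncorrelated because $\mathbb E[(W_i^\circ-\bar W_i)\xi_i\xi_j^\top]=0$ for all $i,j$: use independence when $j=i$, and integrate over $\xi_i$ otherwise.

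Apply Proposition A.2 with $X_i=(W_i^\circ-\bar W_i)\xi_i$ and $X_i^j=(W_{ij}^\circ-\bar W_i)\xi_i$. By (13), $\mathbb E\|U\|^2\le C$. Therefore

$$
\bar B=n\Omega+O(1),\qquad\operatorname{Cov}\psi^\circ=n\Omega+O(1).\tag{14}
$$

Since $\|W_i^\circ\|\lesssim1$, (13) also gives $\|W_i^\circ-\bar W_i\|_4\lesssim n^{-1/4}$, so $\|U\|_4\lesssim n^{3/4}$. This proves (b).

**Weights computed from the gradients.** In this step, all norms of random variables are conditional on the past. Put $\eta=\|e\|+\|e\|^2$. By A2, $\|g_qg_q^\top-\xi_q\xi_q^\top\|_2\le C\eta$. Hence

$$
\|W_i-W_i^\circ\|_2\lesssim\min(1,\eta)\le2\|e\|.
$$

Also $F(A)\succeq(I+A)^{-1}$, so operator convexity of the inverse gives $\bar W_i\succeq I/(1+\tau^2)$. Together with (13), this proves (a).

Let $\zeta_i=g_i-\xi_i-\nabla L(\theta^*+e)$. It is centered, and $\|\zeta_i\|_2\le C\|e\|$. We have $r=\sum_iX_i$, where now

$$
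X_i=W_i\zeta_i+(W_i-W_i^\circ)\xi_i.
$$

Each $X_i$ integrates to zero over observation $i$, so $\mathbb E_sr=0$. Moreover $\|X_i\|_2\lesssim\eta$.

Define $X_i^j$ by using $W_{ij},W_{ij}^\circ$ in place of $W_i,W_i^\circ$. The bounds on $F$ and its first two derivatives give

$$
\|W_i-W_{ij}\|\lesssim\min(1,\|g_j\|^2/n)\le\|g_j\|/\sqrt n,
$$

$$
\|(W_i-W_{ij})-(W_i^\circ-W_{ij}^\circ)\|\lesssim\frac1n\|g_jg_j^\top-\xi_j\xi_j^\top\|+\frac1n\|\xi_j\|^2\|A_{ij}-A_{ij}^\circ\|.
$$

By independence, $\|X_i-X_i^j\|_2\lesssim\eta/\sqrt n$. Proposition A.2 yields $\mathbb E_s\|r\|^2\lesssim n\eta^2$, which proves (c).

**General bound.** Put $\mathcal I=\sum_{s\le t}n_s\Omega_s$. By (14), both $\mathcal B$ and $\mathcal V$ equal $\mathcal I+O(t)$. The eigenvalues of $\mathcal B$ and $\mathcal I$ are of order $N_t$. Thus $\mathcal B^{-1}\mathcal V\mathcal B^{-1}=\mathcal I^{-1}+O(t/N_t^2)$, and Proposition 1 gives (4).

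**Gaussian bound.** Changing the sign of one score leaves every $W_i^\circ$ unchanged. The cross terms of $\operatorname{Cov}U$ therefore vanish, and

$$
\operatorname{Cov}U=n\,\mathbb E\big[(W_1^\circ-\bar W_1)\Sigma(W_1^\circ-\bar W_1)\big].
$$

Since $\|A_1^\circ-\Sigma\|_4^2\le C/n$, Taylor's formula and Proposition A.1 give

$$
W_1^\circ-\bar W_1=-\Omega(A_1^\circ-\mathbb EA_1^\circ)\Omega+R',\qquad\|R'\|_2\le Cm^6/n.
$$

For a Gaussian score, $\mathbb E[(\xi\xi^\top-\Sigma)\Omega(\xi\xi^\top-\Sigma)]=(d+1)\Sigma$. It follows that $\operatorname{Cov}U=(d+1)\Omega+O(n^{-1/3})$.

For batch $s$, write $\bar W_1=\Omega_s+E_s/n_s$, where $\|E_s\|\le C$. Put $E=\sum_sE_s$ and $D=(d+1)\sum_s\Omega_s$. Then

$$
\mathcal B=\mathcal I+E,\qquad\mathcal V=\mathcal I+2E+D+O\Big(\sum_sn_s^{-1/3}\Big).
$$

We have $\mathcal I+2E\preceq\mathcal B\mathcal I^{-1}\mathcal B$ and $\mathcal B^{-1}D\mathcal B^{-1}=\mathcal I^{-1}D\mathcal I^{-1}+O(t^2/N_t^3)$. Cauchy–Schwarz gives $t^2/N_t\le\sum_s1/n_s$. Finally, $\mathcal I^{-1}+\mathcal I^{-1}D\mathcal I^{-1}\preceq(\mathcal I-D)^{-1}$. Hence

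$$
\mathcal B^{-1}\mathcal V\mathcal B^{-1}\preceq(\mathcal I-D)^{-1}+\frac C{N_t^2}\Big(\sum_sn_s^{-1/3}\Big)I,
$$

which proves (5). □

*Proof of Corollary 1.* A group closed at time $s$ has size between $\sqrt{N_s}$ and $(1+\sqrt{C_n})\sqrt{N_s}$. The groups therefore satisfy A1–A4, and at most $2\sqrt{N_t}$ of them are closed by time $t$. They contain $N'\ge\max(1,N_t-\sqrt{N_t})$ observations. Their covariances are dominated by both $\Sigma$ and $\tau^2I$, so their Cramér–Rao term is at most $\min(\Lambda,C)/N'$. Inequality (4) now gives (6). □

*Proof of Theorem 2.* Fix a batch $s$, and let $G$ be the matrix with columns $g_i$. The matrices $Q$, $QG$ and $G^\top QG$ have norm at most $\lambda_s$. Since $\mathrm dQ=-Q(\mathrm dG\,G^\top+G\,\mathrm dG^\top)Q$, their differentials are polynomials in these matrices, $\mathrm dG$ and their transposes. Thus $\psi$, $B$ and their first two derivatives in $G$ are uniformly $\lesssim1$.

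Moreover, $\operatorname{Tr}(QS)\le d$ and $QSQ\preceq Q$, so $B\succeq k^2Q$. By operator convexity of the inverse,

$$
\bar B_s\succeq k^2\,\mathbb EQ^\circ\succeq k^2(n\Sigma_s+I/\lambda_s)^{-1}.\tag{15}
$$

Symmetry gives $\mathbb E\psi^\circ=0$. As $n$ is constant, these facts and A2 prove (a), (b) and the second half of (c).

For the first half of (c), put $v=\nabla L(\theta_{s-1})$, $\epsilon_i=g_i-v$ and $y=\sum_i\epsilon_i$. With $Q$ and $S$ evaluated at $\epsilon=(\epsilon_i)$, Taylor's formula gives

$$
\psi(g)=\psi(\epsilon)+k\big[nQ-Qyy^\top Q-(y^\top Qy)Q\big]v+R'',\qquad\|R''\|\lesssim\|v\|^2.
$$

Averaging over independent sign changes of the $\epsilon_i$ fixes $Q$, cancels $\psi(\epsilon)$, and replaces $yy^\top$ by $S$. The linear term becomes $B(\epsilon)v$. Since $\|B(g)-B(\epsilon)\|\lesssim\|v\|$, we get $\|\mathbb E_sr_s\|\lesssim\|e_{s-1}\|^2$. Proposition 1 therefore applies.

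The same sign argument gives $\operatorname{Cov}\psi_s^\circ=k^2\mathbb E[Q^\circ S^\circ Q^\circ]\preceq\bar B_s$, so $\mathcal B^{-1}\mathcal V\mathcal B^{-1}\preceq\mathcal B^{-1}$. By (15),

$$
\bar B_s\succeq\frac{k^2}n\Omega_s-\frac C{\lambda_s}I.\tag{16}
$$

In the Gaussian case, $\mathcal W=\Omega_s^{1/2}S^\circ\Omega_s^{1/2}$ is a standard Wishart matrix with $n$ degrees of freedom. The diagonal entries of $\mathcal W^{-1}$ have law $1/\chi^2_{k+2}$, where $k+2\ge3$. Hence $\mathbb E\mathcal W^{-1}=I/k$ and $\mathbb E\|\mathcal W^{-1}\|^{4/3}<\infty$.

Apply the inequality $w^{-1}-(w+x)^{-1}\le x^{1/3}w^{-4/3}$ with $x=1/(\nu\lambda_s)$. It gives

$$
\bar B_s\succeq k^2\,\Omega_s^{1/2}\,\mathbb E(\mathcal W+xI)^{-1}\,\Omega_s^{1/2}\succeq k\Omega_s-C\lambda_s^{-1/3}I.\tag{17}
$$

Sum (16) or (17) over $s$, using $\sum_{s\le t}\lambda_s^{-a}\le Ct\lambda_t^{-a}$ for $a\in\{1,1/3\}$. This proves both claims for large $t$, and the remaining $t$ are absorbed in $C$. □

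### 6.3. Proofs for Section 4

*Proof of Theorem 3.* Draw the precision matrices $\Omega_s$ independently from a density $\pi=\varphi^2$, where $\varphi$ is smooth and compactly supported in $\{I\prec\Omega\prec I/\nu\}$. Put $\bar\Omega=\mathbb E\Omega$ and $\vartheta=H\theta^*$.

**Information in one batch.** Let the batch have size $n$, and set

$$
k=n-d-1,\qquad y=\sum_i(Y_i-\vartheta),\qquad S=\sum_i(Y_i-\vartheta)(Y_i-\vartheta)^\top.
$$

The posterior density of $\Omega$ is proportional to $\pi(\Omega)(\det\Omega)^{n/2}e^{-\operatorname{Tr}(\Omega S)/2}$. The score of the mixture with respect to $\vartheta$ is $\mathbb E[\Omega\mid S]\,y$.

We integrate by parts in $\Omega$, in the manner of the Stein–Haff identity (Haff, 1979). For a $d\times d$ matrix $M$, the vector field $V_M(\Omega)=M\Omega+\Omega M^\top$ on symmetric matrices has divergence $(d+1)\operatorname{Tr}M$. On $\{\pi>0\}$, define the matrix $Z=Z(\Omega)$ by

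$$
\operatorname{Tr}(MZ)=D\log\pi(\Omega)[V_M(\Omega)]+2(d+1)\operatorname{Tr}M\qquad\text{for all }M.\tag{18}
$$

Along $V_M$, the log-likelihood has derivative $n\operatorname{Tr}M-\operatorname{Tr}(M\Omega S)$. The divergence of the product of $V_M$ and the posterior density integrates to zero. As this holds for all $M$,

$$
\mathbb E[\Omega\mid S]\,S=kI+\mathbb E[Z\mid S].
$$

The score is therefore the conditional expectation of $(kI+Z)S^{-1}y$ given the data. Sign changes give $\mathbb E[yy^\top\mid S,\Omega]=S$, and $\mathbb E[S^{-1}\mid\Omega]=\Omega/k$. By Jensen's inequality, the Fisher information $\mathcal J_n$ of the batch satisfies

$$
\mathcal J_n\preceq k^{-1}\mathbb E\big[(kI+Z)\Omega(kI+Z)^\top\big].
$$

We next show that $\mathbb E[Z\Omega]=0$. For $1\le a,b\le d$, the vector field $V(\Omega)=\Omega(u_au_b^\top+u_bu_a^\top)\Omega$ has divergence $2(d+1)\Omega_{ab}$. Applying (18) pointwise with $M=\Omega u_bu_a^\top$ gives $(Z\Omega)_{ab}=\operatorname{div}(\pi V)/\pi$, which has mean zero. Consequently,

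$$
\mathcal J_n\preceq k\bar\Omega+\Gamma/k,\qquad\Gamma=\mathbb E[Z\Omega Z^\top].\tag{19}
$$

The matrix $\Gamma$ does not depend on $n$, and it is finite because $\pi=\varphi^2$.

**Bayes risk.** Put $k_s=n_s-d-1\ge n_s/(d+2)$, $K=\sum_sk_s$ and $\kappa=\sum_s1/k_s$. Give $\vartheta$ an independent prior whose density is the square of a smooth function supported in $\{\|H^{-1}\vartheta\|\le1\}$. Let $J$ be its Fisher information.

The matrix van Trees inequality (Van Trees, 1968; see also Gill and Levit, 1995) bounds the Bayes error matrix of any estimator from below by the inverse of the sum of the data and prior informations. With (19), it gives

$$
\mathbb E\|\tilde\theta-\theta^*\|^2\ge\operatorname{Tr}\big[H^{-1}(K\bar\Omega+\kappa\Gamma+J)^{-1}H^{-1}\big].\tag{20}
$$

The matrix $K^{-1}\sum_sk_s\Omega_s$ is at least $I$ and has mean $\bar\Omega$. Its mean squared deviation is at most $C'\sum_sn_s^2/N_t^2$. A second-order expansion of its inverse yields

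$$
\mathbb E\,\mathrm{CR}_t^+\le\frac{\operatorname{Tr}(H^{-1}\bar\Omega^{-1}H^{-1})}K\Big(1+\frac{C'}{N_t^2}\sum_sn_s^2\Big).\tag{21}
$$

The same bound holds for $(N_t/K)\,\mathbb E\,\mathrm{CR}_t$, which gives the last sentence of the theorem.

The minimax ratio is at least the right side of (20) divided by that of (21). For any fixed $\pi$, we have $\kappa\Gamma+J\preceq C'(\kappa+1)\bar\Omega$. Since $1/N_t\le\sum_sn_s^2/N_t^2$, this proves (i).

**A nearly least favorable prior.** Parametrize the positive definite matrices by

$$
\Omega=\omega ww^\top+\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad w=\binom\beta1,\quad\omega>0,\quad\beta\in\mathbb R^{d-1},\quad A\succ0.
$$

For $d=1$, the variables $\beta$ and $A$ are absent. Lebesgue measure becomes $\omega^{d-1}\,\mathrm d\omega\,\mathrm d\beta\,\mathrm dA$. Take

$$
\pi\propto\omega^{-d-1}f_1(\log\omega)^2f_2(\beta)^2f_3(A)^2,
$$

where the $f_j$ are smooth and compactly supported and $f_2$ is radial. Then $\omega,\beta,A$ are independent, and $\log\omega$ has density proportional to $e^{-x}f_1(x)^2$.

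Let $z=Z^\top u_d$. In (18), the choice $M=wu_d^\top$ gives the direction $2\omega\partial_\omega$ and has trace one. For $j<d$, the choice $M=u_ju_d^\top$ gives $\partial_{\beta_j}$ and has trace zero. Hence

$$
\langle z,w\rangle=4(f_1'/f_1)(\log\omega),\qquad z_j=2(\partial_jf_2/f_2)(\beta)\quad(j<d).
$$

Since $\Gamma_{dd}=\mathbb E[z^\top\Omega z]$ and $\bar\Omega_{dd}=\mathbb E\omega$,

$$
\Gamma_{dd}\le16\,\bar\Omega_{dd}\frac{\int(f_1')^2}{\int f_1^2}+4\,\mathbb E\|A\|\frac{\int\|\nabla f_2\|^2}{\int f_2^2}.
$$

The matrix $\bar\Omega$ is block diagonal, with upper block $\mathbb EA+\mathbb E\omega\,\mathbb E[\beta\beta^\top]$.

Fix $\varepsilon'>0$. Dilate $f_1$ until the first term above is at most $\varepsilon'\bar\Omega_{dd}/2$. Then dilate $f_2$, so that the second term and the inverse of the upper block both tend to zero. We can thus ensure

$$
\Gamma_{dd}\le\varepsilon'\bar\Omega_{dd},\qquad\operatorname{Tr}(H^{-1}\bar\Omega^{-1}H^{-1})\le(1+\varepsilon')\|H^{-1}u_d\|^2/\bar\Omega_{dd}.
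$$

Both inequalities are preserved when $\Omega$ is multiplied by a constant. We may therefore place the support of $\pi$ in $\{I\prec\Omega\prec I/\nu\}$ for some $\nu>0$.

Every $M\succ0$ satisfies $M^{-1}\succeq u_du_d^\top/M_{dd}$, and $\kappa\le K$. So the right side of (20) is at least

$$
\frac{\|H^{-1}u_d\|^2}{(1+\varepsilon')K\bar\Omega_{dd}+J_{dd}}.
$$

Dividing by (21) and taking $\varepsilon'=\varepsilon/2$ proves (ii). □

*Proof of Corollaries 2 and 3.* Under A4, $\sum_sn_s^2/N_t^2\to0$. Also, $\mathcal R_t(\nu)$ is nonincreasing in $\nu$. Corollary 2 therefore follows from Theorems 2 and 3(ii).

In Corollary 3, sufficiency follows from (4). If $t/N_t$ stays above a positive constant along a subsequence, then $N_t/(N_t-(d+1)t)$ stays away from one. The last sentence of Theorem 3, applied to (ii) with small $\varepsilon$, gives necessity.

Finally, let $n_t\asymp t^\rho$ with $0<\rho<1$. Each of

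$$
\frac1{N_t}\sum_sn_s^{-1/3},\qquad\frac1{N_t^2}\sum_sn_s^2,\qquad\frac{\lambda_t^c}{\sqrt{N_t}}
$$

is $o(t/N_t)$. Inequality (5) and Theorem 3(i) complete the proof. □

## A. Technical Proofs

**Proposition A.1.** *Let $F$ be as in (3), and let $p\in\{0,1,2\}$. Then $\|D^pF(A)\|\le2m^6$ for $A\succeq0$, and $\|D^pF(A)\|\le p!/a^{p+1}$ for $A\succeq aI$ with $a>0$. For $A\succeq\nu I$,*

$$
\|F(A)-A^{-1}\|\le C/n,\qquad\|DF(A)[T]+A^{-1}TA^{-1}\|\le C\|T\|/n.
$$

*Proof.* The resolvent $R=(I+mA)^{-1}$ has differential $T\mapsto-mRTR$. For $A\succeq aI$ with $a\ge0$, the product rule gives

$$
\|D^p(mR^j)\|\le\Big|\frac{\mathrm d^p}{\mathrm da^p}\,m(1+ma)^{-j}\Big|.
$$

Summing over $j\le m$ at $a=0$ gives the first bound. For $a>0$, summing over all $j$ gives the second, because $\sum_{j\ge1}m(1+ma)^{-j}=1/a$.

The tail over $j>m$ equals $(1+ma)^{-m}/a$. At $a=\nu$, this function and its derivative are at most $Ce^{-m}\le C/n$ in absolute value. This proves the last two bounds. □

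The next inequality is a standard decoupling argument of Efron–Stein type.

**Proposition A.2.** *Let $X_i$ and $X_i^j$, $j\ne i$, be square-integrable functions of $n$ independent observations. Suppose that both integrate to zero over observation $i$, and that $X_i^j$ does not depend on observation $j$. Then*

$$
\mathbb E\Big\|\sum_iX_i\Big\|^2\le\sum_i\mathbb E\|X_i\|^2+\sum_{i\ne j}\mathbb E\|X_i-X_i^j\|^2.
$$

*Proof.* For $i\ne j$, integrating over observation $i$ or $j$ shows that $\langle X_i^j,X_j\rangle$, $\langle X_i,X_j^i\rangle$ and $\langle X_i^j,X_j^i\rangle$ have mean zero. Hence $\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-X_i^j,X_j-X_j^i\rangle$. Apply $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ and sum. □
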